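# A Sharp Limit on Increasing the Resolution of Quantization in a Stochastically Rounded Learning Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how fast the resolution $Q_t$ of quantization may increase if rounding error alone is to carry a learning equation out of a local minimum. Seok and Kim model this error as white noise and obtain a scheduler with $Q_t\asymp\sqrt{\log t}$. We analyze the rounded recursion itself, with stochastic rounding and exact gradients. For every objective with an $L$-Lipschitz gradient, a well whose wall has height $H$ becomes a trap once $Q_t$ exceeds

$$\sqrt{\frac{L\,\log t}{H\,\log\log t}}$$

by a fixed factor. This bound is sharp, including its constant. Although no weight ever moves in its uphill direction, a generic smooth objective on a torus has an overparameterization with the same barriers on which the recursion performs simulated annealing and converges to the global minimum. If the gradient may be reshaped by a continuous concave function, a dyadic schedule can be made to work exactly when $\liminf Q_t/\sqrt{\log t}=0$.

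## 1 Introduction

Quantization is a standard means of saving memory and arithmetic in signal processing (Gray and Neuhoff, 1998) and machine learning (Gupta et al., 2015). Seok and Kim (2021) proposed to use its error as the thermal noise of simulated annealing, with an increasing resolution in the role of cooling. Under the white noise hypothesis (WNH), they replace the learning equation by a diffusion and follow Geman and Hwang (1986). Their theorem allows $Q_t\asymp\log t$. Their scheduler, like the later theorem of Seok and Cho (2023), uses $Q_t\asymp\sqrt{\log t}$.

However, rounding error has a constraint that white noise lacks: a rounded step either vanishes or keeps the sign of the exact step. On a positive definite quadratic, the perceptron cycling theorem (Block and Levin, 1970; Czerwiński et al., 2026) shows that one-cell steps of this kind raise the objective by an amount that vanishes as $Q\to\infty$.

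The closest analyses without the WNH use a fixed grid. Li et al. (2017) show that decreasing the learning rate does not cool stochastic rounding. Ashbrock and Powell (2020) and Xia et al. (2023) give convergence bounds under strong convexity and the Polyak–Łojasiewicz inequality. Kim and Park (2026) show that rounding can raise a quadratic in $n$ variables by order $n/Q^2$. These results do not decide whether rounding can cross a barrier of fixed height as $Q\to\infty$, or at what cost.

We show that it can, and we find the least possible cost. Theorem 1 is a lower bound for every smooth objective and every stable learning rate. Theorem 2 attains this bound and gives global convergence without the WNH. Together they show that the scheduler of Seok and Kim is too fast for rounded gradient descent by a factor of order $\sqrt{\log\log t}$.

## 2 Fundamental Definitions and Formulation of the Learning Equation

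**Definition 1.** For $x\in\mathbb R$ and a positive integer $Q$, the *stochastic rounding* of $x$ is
$$x^Q=Q^{-1}\lfloor Qx+U\rfloor ,$$
where $U$ is uniform on $[0,1)$. Every coordinate and every step uses an independent $U$.

**Definition 2.** A *direction function* $J:\mathbb R\to\mathbb R$ is continuous, odd, nondecreasing, concave on $[0,\infty)$, and not identically zero. It acts on vectors coordinatewise.

Examples are $J(s)=s$, clipping, and $s/(|s|+c)$ with $c>0$, which is the ADAM direction without averaging. For $c,s>0$, concavity gives
$$0<\min(1,c)J(s)\le J(cs)\le\max(1,c)J(s).\tag{1}$$
The learning equation is
$$w_{t+1}=w_t-\big(\alpha_t\,J(\nabla f(w_t))\big)^{Q_t},\qquad w_t\in\mathbb R^n .\tag{2}$$

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz. The sequences $Q_t$ and $\alpha_t>0$ are deterministic, $Q_t$ is nondecreasing and unbounded, and $\alpha_tJ(L/Q_t)\le 1/Q_t$.

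For $J(s)=s$, the last condition is $\alpha_t\le1/L$. The quantizer of Seok and Kim has $U=1/2$. With that choice and $J(s)=s$, a step $v$ satisfies $v_i\,\partial_if\le0$ and $|v_i|\le2\alpha_t|\partial_if|$. Hence $\langle\nabla f,v\rangle+\frac L2\|v\|^2\le0$, and $f$ never increases. This is why we take $U$ random.

**Definition 3.** A *well of height $H>0$* is a connected component $W$ of a set $\{f<c\}$ such that, for some $\gamma>0$, we have $\|\nabla f\|_\infty\ge\gamma$ on $W\cap\{f\ge c-H\}$. Its *bottom* is $W\cap\{f<c-H\}$. The well *traps* if the process started in the bottom at time $s$ stays in $W$ forever with probability tending to one as $s\to\infty$.

## 3 Stochastic Analysis

### 3.1 Analysis of the Quantization for an Arbitrary Objective

Define
$$\beta(Q)=\frac{2Q^2}{L}\log\frac1{J(1/Q)},\qquad 
\lambda_\gamma(Q)=\frac{2Q^2}{L}\log\Big(1+\frac{J(\gamma)}{2nJ(L/Q)}\Big).$$
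The function $\lambda_\gamma$ is increasing. By (1), $\lambda_\gamma(Q)/\beta(Q)\to1$ as $Q\to\infty$.

**Theorem 1.** *Let Assumption 1 hold, and let $W$ be a well of height $H$. If $w_s$ lies in its bottom and $Q_s\ge4nL/\gamma$, then for every $T\le\infty$,*
$$\mathbb P\big(w_t\notin W\text{ for some }s<t\le T\big)\le\sum_{s\le t<T}\exp\Big(-\lambda_\gamma(Q_t)\big(H-nL/Q_t^2\big)\Big).$$
*In particular, $W$ traps if $\sum_te^{-H'\beta(Q_t)}<\infty$ for some $H'<H$.*

Theorem 1 means that the effective inverse temperature is at least $(1-o(1))\beta(Q)$. For gradient descent, $\beta(Q)=2Q^2\log Q/L$ at every stable learning rate, whereas the WNH predicts a value proportional to $\alpha Q^2$. All proofs are in the Appendix.

### 3.2 Objectives That Attain the Bound

Let $\mathbb T=\mathbb R/4\mathbb Z$.

**Assumption 2.** The function $g:\mathbb T^d\to\mathbb R$ is smooth and has only nondegenerate critical points. Its local minimizers $z_1,\dots,z_k$, with $k\ge2$, have distinct values $g_1<\dots<g_k$.

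Let $H_{ij}$ be the infimum of $\max g$ over paths from $z_i$ to $z_j$. The critical depth of Hajek (1988) is
$$D=\max_{i\ge2}\,(H_{i1}-g_i).$$

Fix a smooth $\psi:\mathbb T\to\mathbb R$ with $\psi(s)=s$ on $[-1,1]$, acting coordinatewise. For $u=(a,b,y)\in\mathbb T^d\times\mathbb T^d\times\mathbb T$, set
$$\Pi(u)=a+\psi(y)\,\psi(b-a),\qquad F=g\circ\Pi .$$
Thus $y$ is a gate that switches between two copies $a$ and $b$ of the original variable.

Next, let $m$ be odd. We represent each $u_\ell$ by a *block* of $m$ weights $w_{\ell j}$, indexed by $|j|\le(m-1)/2$. With $n=(2d+1)m$, define
$$u_\ell=\frac1m\sum_jw_{\ell j},\qquad r_{\ell j}=w_{\ell j}-\frac jm,\qquad
f(w)=F(u)+\frac L2\sum_{\ell,j}(r_{\ell j}-u_\ell)^2 .\tag{3}$$
The output is $Z(w)=\Pi(u)$.

The Hessians of the two terms of $f$ act on orthogonal subspaces, so $\nabla f$ is $L$-Lipschitz once $m\ge\max\|\nabla^2F\|/L$. The construction removes no barrier. Indeed, $f\ge g\circ Z$, with equality on the copy of $\mathbb T^d$ given by $u=(z,z,0)$ and $r_{\ell j}=u_\ell$.

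Let $G=\max\|\nabla F\|_\infty$. Let $\Omega$ be the set of $w$ such that $\max_jr_{\ell j}-\min_jr_{\ell j}\le m+2+G/L$ in every block. It contains $w=0$. We use $\alpha_t=\eta/Q_t$, where $\eta>0$ is any constant with
$$\eta\,J\big(L+\max_\Omega\|\nabla f\|_\infty\big)\le\tfrac12 .\tag{4}$$
This choice satisfies the learning rate condition of Assumption 1.

**Theorem 2.** *Let $g$ satisfy Assumption 2, let $L,\varepsilon>0$, and let $m$ be odd and sufficiently large in terms of $g,L,\varepsilon$. Run (2) on (3), with any direction function and any nondecreasing unbounded sequence $Q_t$ of powers of two.*

1. *If $\sum_te^{-(D+\varepsilon)\beta(Q_t)}=\infty$, then $f(w_t)\to\min f=g_1$ and $Z(w_t)\to z_1$ in probability, from every $w_0\in\Omega\cap Q_0^{-1}\mathbb Z^n$.*
2. *If $\sum_te^{-(D-\varepsilon)\beta(Q_t)}<\infty$, then there are starting points $w_s\in\Omega\cap Q_s^{-1}\mathbb Z^n$ such that $\mathbb P\big(f(w_t)\ge g_2\text{ for all }t\ge s\big)\to1$ as $s\to\infty$.*

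This is Hajek's criterion, up to $\varepsilon$, at the inverse temperature of Theorem 1.

Several ingredients come from earlier work. Coupled replicas appear in Zhang et al. (2015) and Baldassi et al. (2016). The gate was suggested by the example of Powell (1973), whose level set contains a cycle of coordinate-parallel edges. The proofs use exponential drift (Hajek, 1982) and the embedded chains of Freidlin and Wentzell (1984). The new step is to combine the gate with the offsets $j/m$, so that rounding overshoots accumulate.

### 3.3 Scheduler Function

**Corollary 1.** *Let Assumption 1 hold. In the statements that refer to Theorem 2, assume its setting and take $m$ large.*

1. *Let $J(s)=s$ and $q=\liminf_tQ_t\sqrt{\log\log t/\log t}$. If $q>\sqrt{L/H}$, then every well of height $H$ traps. If $q<\sqrt{L/D}$, then the convergence in Theorem 2 holds.*
2. *If $\liminf_tQ_t/\sqrt{\log t}>0$, then every well traps, for every direction function. If this limit inferior is zero, then one direction function, depending only on the schedule, gives the convergence in Theorem 2 for every $g$.*

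Both $Q_t\asymp\log t$ and $Q_t\asymp\sqrt{\log t}$ fall in the trapping case, whatever their constants. Conclusions drawn from the white noise diffusion at these schedules therefore do not transfer to (2).

## 4 An Example

Let $d=1$ and $g(z)=-\cos\pi z-\cos(\pi z/2)$. Its local minima are $g(0)=-2$ and $g(2)=0$, and both maxima equal $9/8$. Hence $D=9/8$.

If (2) is run on $g$ itself, the upper well traps under every schedule. With one weight, the proof of Lemma 1 below shows that the objective cannot increase on the wall. Some change of the objective is therefore necessary for a general result such as Theorem 2.

Now run gradient descent with rounding on (3), with $L=2$. The upper minimum lies in wells of every height $H<9/8$. Corollary 1 gives trapping for $q>4/3$, and global convergence for $q<4/3$ and large $m$. Thus the constant in Theorem 1 cannot be improved.

Table 1 shows the mechanism. The offsets keep the $m$ weights of a block out of step on the grid. The penalty pulls the hindmost weight forward, and rounding carries it past all the others. A block can therefore advance against a slope of almost $Lm/(2Q)$. The gate turns a slope of order one into a slope this small.

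| Phase | Motion | Output | Slope along the motion | Moves |
|---|---|---|---|---|
| $y=0$ | $b:z\to z+v$ | $a$ | $0$ | $O(1)$ |
| gate | $y:0\to1$ | $z+yv$ | $\langle\nabla g,v\rangle$ | $mQ$ |
| $y=1$ | $a:z\to z+v$ | $b$ | $0$ | $O(1)$ |

*Table 1: One stride of length $\|v\|=O(1/Q)$. The next stride exchanges the roles of $a$ and $b$.*

Each move of the gate can gain almost $L/(2Q^2)$ and has probability of order $1/Q$. This accounts for the exponent $2HQ^2\log Q/L$.

## 5 Conclusion

Stochastic rounding alone can perform global optimization, and for gradient descent the fastest schedule that permits it has order $\sqrt{\log t/\log\log t}$. The lower bound holds for all objectives with a Lipschitz gradient. The convergence theorem concerns the constructed objectives (3), and its time scales are far too long for practical training. Mini-batch noise, momentum and added noise lie outside this analysis.

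## Appendix: Supplementary Information

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $v$ be one step of (2) from $w$ at resolution $Q$.*

*(a) For $0\le\theta\le1$, we have $f(w+\theta v)\le f(w)+nL/(2Q^2)$.*

*(b) If $\|\nabla f(w)\|_\infty\ge\gamma\ge4nL/Q$ and $0\le\lambda\le\lambda_\gamma(Q)$, then $\mathbb Ee^{\lambda f(w+v)}\le e^{\lambda f(w)}$.*

*Proof.* Put $\Delta=1/Q$, $s_i=|\partial_if(w)|$ and $p=\alpha QJ(L\Delta)\le1$. The integers $K_i=Q|v_i|$ are independent. Each has mean $\mu_i=\alpha QJ(s_i)$ and lies in $\{\lfloor\mu_i\rfloor,\lceil\mu_i\rceil\}$. Since $v_i\,\partial_if(w)\le0$,
$$f(w+\theta v)-f(w)\le\theta\sum_iY_i,\qquad Y_i=-s_i\Delta K_i+\tfrac L2\Delta^2K_i^2 .$$
If $s_i\le L\Delta$, then $K_i$ is Bernoulli with mean at most $p$, and $Y_i\le\frac L2\Delta^2K_i$. If $s_i>L\Delta$, then (1) gives $K_i\le s_i/(L\Delta)+1$, so
$$Y_i\le-\tfrac12\Delta K_i(s_i-L\Delta)\le0 .$$
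This proves (a).

For (b), Jensen's inequality lets us take $\lambda=\lambda_\gamma(Q)$. Put $R=J(\gamma)/J(L\Delta)\ge1$, so that $e^{\lambda L\Delta^2/2}=1+R/(2n)$. Choose $j$ with $s_j\ge\gamma$. Then $\mu_j\ge pR$ and $Y_j\le-nL\Delta^2K_j$.

If $\mu_j\ge1$, then $K_j\ge1$ and $\sum_iY_i\le0$. Otherwise $K_j$ is Bernoulli, and
$$e^{-\lambda nL\Delta^2}=\big(1+R/(2n)\big)^{-2n}\le\tfrac12$$
gives $\mathbb Ee^{\lambda Y_j}\le1-pR/2$. Every other index has $\mathbb Ee^{\lambda Y_i}\le1+pR/(2n)$. The product of these bounds is at most one. ∎

*Proof of Theorem 1.* We may assume $H>nL/Q_s^2$, since otherwise the bound is trivial. Suppose that the first exit occurs at time $t'+1\le T$. The last step meets $\partial W$, where $f=c$. By Lemma 1(a), $f(w_{t'})\ge c-nL/(2Q_{t'}^2)$.

Let $t<t'$ be the last preceding time in the bottom. Then $f(w_{t+1})\le c-H+nL/(2Q_t^2)$. From time $t+1$ to time $t'$, the process stays in $W\cap\{f\ge c-H\}$ and rises by at least $H-nL/Q_t^2$.

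For fixed $t$, consider $\exp(\lambda_\gamma(Q_t)f(w_r))$ for $r\ge t+1$, stopped on leaving that set. It is a nonnegative supermartingale by Lemma 1(b). The maximal inequality bounds the probability of such a rise by the $t$-th term of the sum. Summing over $t$ proves the theorem. ∎

### A.2 Auxiliary Lemmas at a Fixed Resolution

Here $m$ is fixed and large, $Q$ is a power of two, $\beta=\beta(Q)$ and $\delta=1/(mQ)$. The symbols $O$ and $o$ refer to $Q\to\infty$ with all other parameters fixed, uniformly in the starting point.

We identify weight vectors that differ by adding a multiple of $4$ to all weights of a block. A *state* is a point of $\Omega\cap Q^{-1}\mathbb Z^n$. There are $O(Q^n)=e^{o(\beta)}$ states. Differentiation gives
$$\partial_{\ell j}f=\tfrac1m\partial_\ell F(u)+L(r_{\ell j}-u_\ell),\qquad \nabla_aF+\nabla_bF=\nabla g(\Pi(u)).\tag{5}$$
Hence every critical value of $f$ is one of the finitely many critical values of $g$. The sublevel sets of $f$ are compact after the identification. So $\nabla f$ is bounded away from zero on the preimage of any compact interval of regular values.

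By (4), each weight independently moves one cell with probability $\eta J(|\partial_{\ell j}f|)\le\frac12$, and otherwise stays fixed. Put $S=L(m-2)/(2Q)$.

**Lemma 2.** *The set $\Omega$ is invariant. Suppose that $\partial_\ell F(u)\le S$ at a state. Then, with probability at least $c_*J(1/Q)$, the next step raises the smallest $r_{\ell j}$ of block $\ell$ by $1/Q$ and changes nothing else. Here $c_*>0$ does not depend on $Q$. Symmetrically, if $-\partial_\ell F(u)\le S$, the same holds for lowering the largest $r_{\ell j}$.*

*Proof.* Let $\sigma=\max_jr_{\ell j}-\min_jr_{\ell j}$. One step increases $\sigma$ by at most $2$. Suppose $\sigma>m+G/L$. The mean $u_\ell$ is at least $\sigma/m$ from both extremes. So the point $u_\ell-\partial_\ell F/(mL)$ lies between them, at distance at least $1$ from each. By (5), every $r_{\ell j}$ moves in the direction of this point by at most $1$. Thus $\sigma$ does not increase, and $\Omega$ is invariant.

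The integers $r_{\ell j}/\delta\equiv-jQ\pmod m$ have distinct residues, because $\gcd(Q,m)=1$. Therefore the smallest $r_{\ell j}$ is at most $u_\ell-(m-1)\delta/2$. For this weight,
$$\partial_{\ell j}f\le S/m-L(m-1)\delta/2=-L\delta/2 .$$
It moves alone with probability at least $2^{-n}\eta J(L\delta/2)$. Now apply (1). ∎

We call the transitions of Lemma 2 *moves*, and a sequence of moves a *route*. A move changes one coordinate of $u$ by $\pm\delta$. A given route of $K$ moves is followed with probability at least
$$\big(c_*J(1/Q)\big)^K=\exp\Big(-(1+o(1))\,\beta\,\frac{LK}{2Q^2}\Big).\tag{6}$$

For $u\in\delta\mathbb Z^{2d+1}$, the residues determine a unique *locked* state. Its entries $r_{\ell j}$ fill the window $\{u_\ell+i\delta:|i|\le(m-1)/2\}$ in each block. Moves take locked states to locked states.

Let $[z]$ be a nearest point to $z$ in $\delta\mathbb Z^d$, and let $X_z$ be the locked state with $u=([z],[z],0)$. Then $f(X_z)=g(z)+o(1)$. The *ascent* of a Lipschitz path $\zeta:[0,1]\to\mathbb T^d$ is $\operatorname{asc}\zeta=\int_0^1\max\{(g\circ\zeta)',0\}$.

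**Lemma 3.** *For every Lipschitz path $\zeta$, there is a route from $X_{\zeta(0)}$ to $X_{\zeta(1)}$ with at most*
$$\Big(\frac m{m-3}\operatorname{asc}\zeta+o(1)\Big)\frac{2Q^2}L$$
*moves.*

*Proof.* Fix $\theta>0$ and put $S'=L(m-3)/(2Q)$. Divide $[0,1]$ into an even number $\kappa\le2+(\operatorname{asc}\zeta+\theta)/S'$ of intervals $[s_i,s_{i+1}]$, on each of which $\max\{(g\circ\zeta)',0\}+\theta$ has integral at most $S'$.

Put $x_i=[\zeta(s_i)]$ and $v_i=x_{i+1}-x_i$. Each interval has length at most $S'/\theta$, so $\|v_i\|=O(1/Q)$. For every $x$ on the segment from $x_i$ to $x_{i+1}$,
$$\langle\nabla g(x),v_i\rangle=g(x_{i+1})-g(x_i)+O(Q^{-2})\le S'+\delta\max\|\nabla g\|_1+O(Q^{-2})\le S,$$
provided that $m>2\max\|\nabla g\|_1/L$ and $Q$ is large.

For even $i$, start at $u=(x_i,x_i,0)$ and perform three phases.

1. Move $b$ to $x_{i+1}$. This is allowed because $\nabla_bF=0$ at $y=0$.
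2. Move $y$ from $0$ to $1$. This is allowed because $\partial_yF=\langle\nabla g(x_i+yv_i),v_i\rangle\le S$.
3. Move $a$ to $x_{i+1}$. This is allowed because $F=g(b)$ when $y=1$ and $\|b-a\|_\infty<1$.

For odd $i$, start at $(x_i,x_i,1)$. Move $a$ to $x_{i+1}$, then $y$ from $1$ to $0$, then $b$ to $x_{i+1}$. In the middle phase, $-\partial_yF=\langle\nabla g(x_{i+1}-yv_i),v_i\rangle\le S$.

The route ends at $X_{\zeta(1)}$ after $\kappa(mQ+O(1))$ moves. Since $\theta$ is arbitrary, the bound follows. ∎

From every point of $\mathbb T^d$, a Lipschitz path of zero ascent leads to a local minimizer. To construct it, follow the gradient flow, which has finite length because the critical points are nondegenerate. If it ends at a critical point that is not a local minimizer, leave along a direction of negative curvature and repeat. This terminates because there are finitely many critical values.

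We call the states $X_i=X_{z_i}$ *anchors*.

**Lemma 4.** *From every state, a route of $o(Q^2)$ moves leads to an anchor.*

*Proof.* In this proof, $C$ denotes constants that depend only on $F$. Let $M=\max\|\nabla^2F\|$. By nondegeneracy and (5), $\Pi(u)$ is always within $C\|\nabla F(u)\|_\infty$ of a critical point of $g$.

*Descent.* While $\|\nabla F\|_\infty\ge M\delta$, move a steepest coordinate of $u$ downhill. Each move lowers $F$ by at least $\delta\|\nabla F\|_\infty/2\ge M\delta^2/2$. Thus $O(\delta^{-4/3})$ moves have $\|\nabla F\|_\infty\ge\delta^{1/3}$. The others start where $F$ is within $C\delta^{2/3}$ of a critical value, so they also number $O(\delta^{-4/3})$. At the end, $\Pi(u)$ is within $C\delta$ of a critical point $z$.

*Alignment.* The map $u\mapsto(\Pi(u),b-a,y)$ is a diffeomorphism of $\mathbb T^{2d+1}$. In these coordinates, take a shortest segment to $(z,0,0)$. It gives a curve of length at most $C$ from $u$ to $(z,z,0)$, along which $\Pi$ stays within $C\delta$ of $z$.

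A nearest-neighbor path in $\delta\mathbb Z^{2d+1}$ follows this curve within distance $C\delta$ and reaches $([z],[z],0)$ in $O(Q)$ steps. On this path and at its neighbors, $\|\nabla F\|_\infty\le C\delta$. Since $S=\frac12Lm(m-2)\delta$, all moves there are allowed when $m$ is large.

*Locking.* Suppose that a block differs from the corresponding block of $X_z$. The two have the same mean, and their entries differ by multiples of $1/Q$. So some entry is at least $1/Q$ below its target, and hence below the whole window. It follows that the smallest entry is below its target. Likewise, the largest is above its target.

Raise the smallest entry and then lower the largest. This restores $u$ and reduces the $\ell^1$ distance to $X_z$ by $2/Q$. After $O(Q)$ such pairs we reach $X_z$.

Finally, apply Lemma 3 to a path of zero ascent from $z$ to a local minimizer. ∎

Let $\tau\ge1$ be the first positive time at an anchor. Lemma 4 and (6) give $\mathbb P_w(\tau\le Q^2)\ge e^{-o(\beta)}$ for every state $w$. By the Markov property, there is $T=e^{o(\beta)}$ such that
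$$\mathbb E_w\tau^2\le e^{o(\beta)},\qquad\mathbb P_w(\tau>T)\le e^{-\beta^2}.\tag{7}$$

We claim that, for fixed $c_0<c_1$ and $f(w)\le c_0+o(1)$,
$$\mathbb P_w\Big(\max_{t\le\tau}f(w_t)\ge c_1-o(1)\Big)\le e^{-\beta(c_1-c_0-o(1))}.\tag{8}$$
To see this, fix $\theta>0$. Choose finitely many disjoint closed intervals of regular values in $(c_0,c_1)$, of total length at least $c_1-c_0-\theta$. The process must cross them in order. By Lemma 1(a), it is still below the next interval when it first reaches the top of the current one.

By Theorem 1, crossing an interval of length $H$ within time $T$ has conditional probability at most $Te^{-\beta(H-o(1))}$. Multiply these bounds using the strong Markov property, add $\mathbb P_w(\tau>T)$, and let $\theta\to0$. This proves (8).

The output $Z(w_t)$ moves by $O(1/Q)$ per step, and $f\ge g\circ Z$. So a trajectory from $X_i$ to $X_j$ must reach $f\ge H_{ij}-o(1)$. Hence
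$$p_{ij}:=\mathbb P_{X_i}(w_\tau=X_j)\le e^{-\beta(H_{ij}-g_i-o(1))}\qquad(i\ne j).\tag{9}$$

**Lemma 5.** *Let $m$ be large in terms of $g,L,\varepsilon$. For indices $j\ne e$, let $N_i$ be the expected number of visits to $X_i$ before hitting $X_e$, starting from $X_j$ and counting time zero. For large $Q$ and $i\ne e$,*
$$N_i\le\exp\big(\beta(\min\{H_{je},H_{ie}\}-g_i+\varepsilon)\big).$$

*Proof.* By Lemma 3, the chain of successive anchors is irreducible, so all $N_i$ are finite. Put $\varepsilon_1=\varepsilon/k$ and $\rho_i=N_ie^{\beta g_i}$, with $\rho_e=0$. For a nonempty index set $I$ not containing $e$, let $H_I=\min_{i\in I,\,i'\notin I}H_{ii'}$.

Consider the points from which a path of zero ascent leads to a minimizer indexed by $I$, and those from which one leads to a minimizer indexed by $I^c$. The closures of these two sets cover the torus. By connectedness, a path from the first group of minimizers to the second, of height below $H_I+\varepsilon_1/8$, contains a point of both closures.

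Join two nearby points, one from each set, and use their descending paths, reversing the first. This gives a path from some $z_{i_0}$ with $i_0\in I$ to a minimizer indexed by $I^c$, with ascent at most $H_I-g_{i_0}+\varepsilon_1/4$.

Take $m$ so large that $\frac3{m-3}(\max g-\min g+\varepsilon)\le\varepsilon_1/8$. Apply Lemma 3 and (6), keeping only the part of the route after its last visit to $X_{i_0}$. From each visit to $X_{i_0}$, the process reaches an anchor indexed by $I^c$ before returning with probability at least $e^{-\beta(H_I-g_{i_0}+\varepsilon_1/2)}$.

Distinct successful visits give distinct exits of the anchor chain from $I$. Up to the hitting time of $X_e$, the number of exits from $I$ equals the number of entrances plus $\mathbf 1_{j\in I}$. Therefore
$$\rho_{i_0}\,e^{-\beta(H_I+\varepsilon_1/2)}\le\mathbf 1_{j\in I}+\sum_{i'\notin I}\sum_{i\in I}N_{i'}\,p_{i'i}.$$
By (9), for large $Q$,
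$$\min_I\rho\le e^{\beta\varepsilon_1}\max\Big\{\mathbf 1_{j\in I}\,e^{\beta H_I},\ \max_{I^c}\rho\Big\}.\tag{10}$$

Fix $i\ne e$. Begin with $I=\{1,\dots,k\}\setminus\{e\}$, and repeatedly remove an index with the smallest $\rho$ until $i$ is removed. Every set used contains $i$. If it also contains $j$, then $H_I\le\min\{H_{je},H_{ie}\}$. At most $k$ applications of (10) give the claim. ∎

Taking $e=1$ and using (7), we obtain from every state
$$\mathbb E_w[\text{hitting time of }X_1]\le e^{\beta(D+\varepsilon+o(1))}.\tag{11}$$

### A.3 Proof of Theorem 2

It suffices to prove the theorem with $3\varepsilon$ in place of $\varepsilon$. We may assume that $5\varepsilon$ is smaller than every gap between distinct critical values of $g$, and smaller than every $H_{ij}-g_i$ with $i\ne j$.

For part 1, let $e=1$ and $V=\mathbb T^d$. For part 2, choose $e\ge2$ with $H_{e1}-g_e=D$, and let $V$ be the component of $\{g<H_{e1}\}$ containing $z_e$. In both cases $z_e$ is the unique lowest point of $V$. In the second case this holds because $z_i\in V$ implies $i\ne1$ and $H_{i1}\ge H_{e1}$, so $g_i\ge g_e$ by the definition of $D$.

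Fix $0<\xi\le\varepsilon$ and put
$$A=\{w:\ Z(w)\in V,\ f(w)<g_e+\xi\}.$$
For large $Q$, it contains $X_e$. An *excursion* starts at every visit to $A$. It ends after $\nu\ge1$ steps, when the process is next in $A$ or when it *escapes*, meaning $Z(w)\notin V$. An excursion is *high* if it reaches $f\ge g_e+2\xi$.

**Excursions at a fixed resolution.** We first show that, for large $Q$,
$$\sum_{\text{states }w\in A}\mathbb E_w[\nu\,\mathbf 1_{\rm high}]\le e^{-\beta\xi/3},\qquad
\max_{\text{states }w\in A}\mathbb P_w(\text{escape})\le e^{-\beta(D-3\varepsilon)}.\tag{12}$$

For $w\in A$, a descending path from $Z(w)$ to a local minimizer stays in $V$ and must end at $z_e$. So reaching $X_j$ with $j\ne e$ requires $f\ge H_{ej}-o(1)$. By (8),
$$\mathbb P_w(w_\tau=X_j)\le e^{-\beta(H_{ej}-g_e-\xi-o(1))}.$$
Combine this with Lemma 5 and sum over $j$. For $i\ne e$, the expected number of visits to $X_i$ during the excursion is at most
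$$e^{-\beta(g_i-g_e-2\varepsilon-o(1))}.\tag{13}$$

Cut the excursion into pieces at its visits to anchors. For large $Q$, every piece after the first starts at some $X_i$ with $z_i\in V$ and $i\ne e$, so that $g_i>g_e+5\varepsilon$. By (7) and (13), these later pieces have expected total length at most $e^{-\beta(3\varepsilon-o(1))}$.

A high excursion reaches $g_e+2\xi$ already in its first piece, because reaching another anchor requires this. By (7), (8) and the Cauchy–Schwarz inequality, the first piece contributes at most $e^{-\beta(\xi/2-o(1))}$ to $\mathbb E_w[\nu\mathbf 1_{\rm high}]$. There are $e^{o(\beta)}$ states, so the first bound in (12) follows.

Escape is possible only in part 2, where it requires $f\ge H_{e1}-o(1)$. By (8), the first piece escapes with probability at most $e^{-\beta(D-\xi-o(1))}$. A piece starting at $X_i$ escapes with probability at most $e^{-\beta(H_{e1}-g_i-o(1))}$. Multiplying by (13) and summing gives the second bound in (12).

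**Changes of resolution.** Let the *stages* $[t_h,t_{h+1})$, $h\ge0$, be the maximal intervals on which $Q_t$ is constant, and put $\beta_h=\beta(Q_{t_h})$. The grids are nested, and $\beta_h\ge4^h$ for large $h$.

Fix a large $h$ and $t_h<t\le t_{h+1}$. Consider the event that an excursion begins in $[t_h,t)$, lasts at least until $t$, and is high by time $t$. Summing over its starting time and starting state bounds the probability of this event by
$$\sum_{w\in A}\sum_{r\ge1}\mathbb P_w(\nu\ge r,\ \text{high})\le e^{-\beta_h\xi/3}.\tag{14}$$

Let $B_h$ be the event that some excursion begins in stage $h$, lasts beyond $t_{h+1}$, and reaches $g_e+3\xi$. If it is high by time $t_{h+1}$, then (14) applies. Otherwise $f(w_{t_{h+1}})<g_e+2\xi$, and $f$ must then reach $g_e+3\xi$ before falling below $g_e+\xi$.

The interval $[g_e+\xi,g_e+3\xi]$ contains no critical value. So Lemma 1(b) and the maximal inequality bound this second probability by $e^{-\xi\lambda_\gamma(Q_{t_h})}$, for some fixed $\gamma>0$. Thus, for large $h$,
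$$\mathbb P(B_h)\le2e^{-\beta_h\xi/3},\tag{15}$$
and these bounds are summable.

**Part 1.** Suppose $\sum_te^{-(D+3\varepsilon)\beta(Q_t)}=\infty$. Then infinitely many stages have length at least $e^{(D+2\varepsilon)\beta_h}$, since $\sum_he^{-\varepsilon\beta_h}<\infty$. By (11) and Markov's inequality, the process visits $A$ during such a stage with probability tending to one as $h\to\infty$.

Suppose that it does, and that $f(w_t)\ge g_1+3\xi$ at a given time $t\ge t_{h+1}$. The excursion in progress at time $t$ is either counted in (14) for a stage $h'\ge h$, or causes some $B_{h'}$ with $h'\ge h$. Letting $h\to\infty$ along the long stages gives
$$\limsup_{t\to\infty}\mathbb P\big(f(w_t)\ge g_1+3\xi\big)=0 .$$
Since $\xi$ is arbitrary and $g_1\le g\circ Z\le f$, both convergence statements follow.

**Part 2.** Start at $X_e$ at time $s$. By (12), the probability that some excursion escapes without a change of resolution is at most $\sum_{t\ge s}e^{-(D-3\varepsilon)\beta(Q_t)}$. Any other escaping excursion causes some $B_h$ with $t_{h+1}>s$, because $D>5\varepsilon$. By the hypothesis and (15), both probabilities tend to zero as $s\to\infty$. Without an escape, $f(w_t)\ge g(Z(w_t))\ge g_e\ge g_2$ for all $t\ge s$. ∎

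### A.4 Proof of Corollary 1

Put $\Lambda=\liminf_t\beta(Q_t)/\log t$, and let $C>0$. The series $\sum_te^{-C\beta(Q_t)}$ converges if $C\Lambda>1$. It diverges if $C\Lambda<1$. Indeed, $\beta$ is eventually increasing, so the partial sum up to $t$ is at least $(t-O(1))e^{-C\beta(Q_t)}$.

For $J(s)=s$, we have $\Lambda=q^2/L$. Theorems 1 and 2 give part 1.

For part 2, continuity of $J$ at zero gives $\beta(Q)/Q^2\to\infty$. So $\liminf Q_t/\sqrt{\log t}>0$ implies $\Lambda=\infty$, and every well traps.

If the limit inferior is zero, choose times $T_i\to\infty$ with $Q_{T_i}^2\le i^{-2}\log T_i$. Define
$$J(s)=\sum_{i\ge1}2^{-i}\min\{1,Q_{T_i}s\}\qquad(s\ge0),$$
extended as an odd function. This is a direction function with $J(1/Q_{T_i})\ge2^{-i}$. Hence $\beta(Q_{T_i})\le\frac{2\log2}{Li}\log T_i$ and $\Lambda=0$. Theorem 2 then applies to every $g$. ∎

## References

- J. Ashbrock and A. M. Powell. Stochastic Markov gradient descent and training low-bit neural networks. arXiv:2008.11117, 2020.
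- C. Baldassi et al. Unreasonable effectiveness of learning neural networks: From accessible states and robust ensembles to basic algorithmic schemes. *PNAS* 113, 2016.
- H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.* 26, 1970.
- W. Czerwiński, D. Dadush, E. Ergen, A. Ghosh, S. Lasota and Ł. Orlikowski. Greedy vector balancing. arXiv:2606.17991, 2026.
- M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
- S. Geman and C.-R. Hwang. Diffusions for global optimization. *SIAM J. Control Optim.* 24, 1986.
- R. M. Gray and D. L. Neuhoff. Quantization. *IEEE Trans. Inform. Theory* 44, 1998.
- S. Gupta, A. Agrawal, K. Gopalakrishnan and P. Narayanan. Deep learning with limited numerical precision. *ICML*, 2015.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.
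- B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.* 13, 1988.
- N. Kim and S. Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845, 2026.
- H. Li, S. De, Z. Xu, C. Studer, H. Samet and T. Goldstein. Training quantized nets: A deeper understanding. arXiv:1706.02379, 2017.
- M. J. D. Powell. On search directions for minimization algorithms. *Math. Programming* 4, 1973.
- J. Seok and C. Cho. Stochastic gradient Langevin dynamics based on quantization with increasing resolution. arXiv:2305.18864, 2023.
- J. Seok and J.-S. Kim. Stochastic learning equation using monotone increasing resolution of quantization. arXiv:2112.13006, 2021.
- L. Xia, M. E. Hochstenbach and S. Massei. On the convergence of the gradient descent method with stochastic fixed-point rounding errors under the Polyak–Łojasiewicz inequality. arXiv:2301.09511, 2023.
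- S. Zhang, A. Choromanska and Y. LeCun. Deep learning with elastic averaging SGD. *NeurIPS*, 2015.
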